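# Long Tails and In-Context Benign Overfitting: A Sharp Criterion for Optimal Retrieval and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) can succeed by retrieving a pretraining task or by learning a new task from the prompt. We ask when ordinary training yields one model that is optimal at both. For in-context linear regression with a nonlinear kernel readout, the answer depends on how often each task appears in pretraining. Under non-degeneracy assumptions, we give a necessary and sufficient condition on the task frequencies for the minimum-norm interpolator to reach the noise floor on pretraining tasks and the Bayes risk on novel tasks. Uniform task pools never satisfy it. Under a power law with exponent greater than one, retrieval is perfect and learning disappears. At the Zipf exponent one, both risks approach their optimal values with scale. We also derive an exact scaling law in model size along which both modes improve. The proofs treat the actual prompt distribution and assume no Gaussian equivalence.

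## 1 Introduction

A model that performs ICL can be tested in two ways (Pan et al., 2023).

- **Retrieval (ID).** The prompt is new, but its task comes from the pretraining pool.
- **Learning (OOD).** The task itself is a fresh draw from the prior.

The paper *In-Context Benign Overfitting* (ICBO, 2026) proposes that large models can memorize their pretraining tasks and still generalize to new ones. It studies linear attention with feature selection on a uniform pool, through a Gaussian surrogate. In its isotropic theory, overparameterization lowers the ID risk and leaves the OOD risk comparable to that of the best small model.

Classical benign overfitting promises more: the interpolator attains the *optimal* risk, and one can tell from the data distribution when this happens (Bartlett et al., 2020). We seek the same at the level of tasks. *When does training produce a model that retrieves perfectly and loses nothing on novel tasks?*

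**Contributions.** We study the following strong form of the phenomenon.

> **Optimal In-Context Benign Overfitting**
>
> **Definition 1.** *A sequence of trained models is **benign** if, in probability, its ID risk converges to the noise floor and its OOD risk converges to the Bayes risk.*

Linear attention cannot be benign in this sense (Remark 1), so we place a nonlinear readout on top of the context summary. We prove three results.

1. We determine both risks of the minimum-norm interpolator, for general inner-product kernels, non-uniform task frequencies and polynomially many prompts (Theorem 1).
2. We characterize the frequencies for which this interpolator is benign (Theorem 2).
3. We derive the corresponding risk formulas when model size is the bottleneck (Theorem 3).

The criterion singles out frequencies near $p_i\propto 1/i$. This is the exponent at which Chan et al. (2022) observed in-context and in-weights learning coexisting in transformers. It is also the critical decay of covariance eigenvalues in Bartlett et al. (2020). Appendix A discusses earlier work.

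## 2 Problem Setup

**Data Model.** A task is a vector $w\sim\mathcal N(0,I_d/d)$. A prompt contains $T$ demonstrations and a query $x$, with $T/d\to\tau\in(0,\infty)$. Inputs are independent $\mathcal N(0,I_d)$ vectors. Each label is the inner product of its input with $w$, plus independent $\mathcal N(0,\sigma^2)$ noise.

The demonstrations are summarized by a unit vector $z$.

**Assumption 1.** Applying an orthogonal matrix to the demonstration inputs applies the same matrix to $z$. The overlap $t=\langle z,w/\|w\|\rangle$ satisfies $\Pr(|t-r_d|>s)\le Ce^{-cds^2}$, where $r_d\to r\in(0,1)$.

This holds for the normalized averaging estimator of linear attention. For $\sigma>0$ it also holds for the normalized Bayes ridge estimator (Lemma 9).

**Training Data.** Draw independent tasks $w_1,w_2,\dots$ and fix frequencies $p_1,p_2,\dots$ summing to one. The pool may be finite or infinite, and the frequencies may depend on $d$. Each of $N=\lfloor d^\nu\rfloor$ training prompts independently uses task $i$ with probability $p_i$. Task identities are not observed.

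**Learning Model.** Predictions have the form $f(z,x)=\langle F(z),x\rangle$. Linear attention corresponds to linear $F$. We consider two estimators $\hat f$.

- **Overparameterized regime.** $\hat f$ is the minimum-norm interpolator of the query labels for the kernel $h(\langle z,z'\rangle)\langle x,x'\rangle/d$. Here $h(t)=\sum_k h_kt^k$ is fixed and is not a polynomial, with $h_k\ge0$, $h_1>0$ and $h(1)=1$. This covers the exponential kernel and the usual infinite-width MLP kernels.
- **Underparameterized regime.** $\hat f$ is the least-squares fit over all polynomial maps $F$ of degree at most $k$. This model has order $P=d^{k+1}$ parameters.

We measure risk above the noise floor $\sigma^2$:
$$\mathcal E_{\rm ID}(f)=\sum_ip_i\,\mathbb E_{z|w_i}\|F(z)-w_i\|^2,\qquad \mathcal E_{\rm OOD}(f)=\mathbb E_{w,z}\|F(z)-w\|^2.$$
By symmetry, $\mathbb E[w|z]=\bar rz$ with $\bar r\to r$. Hence
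$$\mathcal E_{\rm OOD}(f)=1-\bar r^2+\mathbb E\|F(z)-\bar rz\|^2.\tag{1}$$
Benign therefore means $\mathcal E_{\rm ID}\to0$ and $\mathcal E_{\rm OOD}\to1-r^2$. The latter is the Bayes value given the summary. For the ridge summary, it is the Bayes value among all functions of the prompt. The zero predictor has $\mathcal E_{\rm OOD}=1$.

**Remark 1.** If $F(z)=\Gamma z$ is asymptotically OOD-optimal, then $\|\Gamma-rI\|_F^2=o(d)$ by (1). The component of $z$ orthogonal to $w$ then contributes $r^2(1-r^2)+o_P(1)$ to $\mathcal E_{\rm ID}$. Thus no linear readout is benign.

## 3 Sharp Asymptotics of ID and OOD Risks

All limits are as $d\to\infty$. The frequencies enter through
$$\Lambda(t)=\sum_ip_i\,\frac{t}{t+p_i},$$
a smoothed version of the total mass of tasks rarer than $t$. Both regimes lead to the formulas
$$\mathcal E_{\rm OOD}=(1-ar)^2+a^2(1-r^2)+o_P(1),\tag{2}$$
$$\mathcal E_{\rm ID}=\lambda_1(1-ar)^2+\lambda_2\,a^2(1-r^2)+o_P(1),\tag{3}$$
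$$a=a(\theta):=\frac{\theta r}{\theta r^2+1-r^2},$$
with $\lambda_1,\lambda_2,\theta$ specified below. On novel tasks the model acts as $F(z)=az$. This is Bayes optimal at $\theta=1$ and is the zero predictor at $\theta=0$.

We call $\Lambda$ *flat at* $t=t_d$ if $\Lambda(t\log^cd)/\Lambda(t)\to1$ for every real $c$, and $\Lambda(t)\ge\log^{-C}d$ for some $C$. We call the frequencies *non-resonant at* an integer $j$ if, for every $L$, the tasks with $Np_i\in[d^j/L,Ld^j]$ have vanishing total mass.

**Assumption 2.** The exponent $\nu>2$ is not an integer. For $t_0=d^{\lfloor\nu\rfloor}/N$ and some $\delta>0$, we have $\Lambda(t_0)/t_0\ge d^\delta$.

The first condition avoids the multiple-descent peaks of kernel regression, and non-resonance does the same within each task. The second condition asks for an effective pool size that is some positive power of $d$.

**Analysis Framework.** We show that the interpolator is close to a shared linear rule plus a separate correction for each task. The correction learns the task vector after about $d$ prompts. It needs about $d^2$ prompts to cancel the noise passed on by the shared rule. Rare tasks pull the shared rule toward the Bayes rule. Frequent tasks pull it toward zero, because cancelling its noise costs norm. The parameter $\theta$ measures the balance.

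**Theorem 1** (Overparameterized Regime). *Under Assumptions 1 and 2, set $\lambda_1=\Lambda(d/N)$ and $\lambda_2=\Lambda(d^2/N)$. There is a $\theta>0$, depending on the data only through the numbers of prompts per task, such that the interpolator satisfies the following.*

1. *Equation (2) holds. With probability tending to one, $\theta\asymp\lambda_1/\lambda_2$. Moreover, $\theta\to1$ in probability if and only if $\lambda_1/\lambda_2\to1$.*
2. *If the frequencies are non-resonant at every $j\ge1$, then (3) holds.*
3. *If $\Lambda$ is flat at $d/N$ and $d^2/N$, then*
$$\theta=\frac{\lambda_1}{\lambda_1+\chi(\lambda_2-\lambda_1)}+o_P(1),\qquad \chi=\frac{h_>(1)}{h_>(1)-h_>(r^2)},\qquad h_>(t)=\sum_{k\ge\lfloor\nu\rfloor}h_kt^k.$$

**Theorem 2** (Criterion for Benign Overfitting). *Under Assumptions 1 and 2, suppose that $\sigma=0$ or that the frequencies are non-resonant at every $j\ge3$. The interpolator is benign if and only if*
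$$\Lambda(d^2/N)\to0\qquad\text{and}\qquad\frac{\Lambda(d/N)}{\Lambda(d^2/N)}\to1.\tag{4}$$
*Necessity holds for every $\sigma$ without non-resonance.*

Condition (4) does not involve the kernel, the summary or the context length. Roughly, capping each task at $d^2$ prompts must discard almost all the data. Almost all of what remains must come from tasks seen $o(d)$ times.

**Theorem 3** (Underparameterized Regime). *Under Assumption 1, let $k\ge1$, $P=d^{k+1}$ and $\nu>k+1$. Suppose $\Lambda$ is flat at $d/P$ and $d^2/P$. Then the degree-$k$ least-squares estimator satisfies (2) and (3) with*
$$\lambda_1=\Lambda(d/P),\qquad\lambda_2=\Lambda(d^2/P),\qquad\theta=\lambda_1/\lambda_2.$$

## 4 Results for Uniform and Zipfian Pools

**Corollary 1** (The Zipf Exponent Is Critical). *For non-integer $\nu>2$, the interpolator has the following limits as $d\to\infty$. The $O$ and $\Theta$ terms describe those limits as $\nu\to\infty$.*

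| Frequencies $p_i\propto$ | $\mathcal E_{\rm ID}$ | $\mathcal E_{\rm OOD}$ |
|---|---|---|
| $i^{-\alpha}\log^{-\beta}(i+1)$, $\alpha>1$ | $0$ | $1$ |
| $i^{-1}\log^{-\beta}(i+1)$, $\beta>1$ | $0$ | $1-r^2+\Theta(\nu^{-2})$ |
| $i^{-1}$ for $i\le d^{\nu+\sqrt\nu}$ | $O(\nu^{-1/2})$ | $1-r^2+O(\nu^{-1})$ |
| $[\,i\log(i+2)\,(\log\log(i+2))^2\,]^{-1}$ | $0$ | $1-r^2$ |

*Under Assumption 2, two further statements hold.*

- *A uniform pool of $M$ tasks is never benign. If $N/M\ll d$, both risks tend to $1-r^2$. If $N/M\gg d$, then $\mathcal E_{\rm OOD}\to1$.*
- *Frequencies that do not depend on $d$ can be benign only if $\sum_ip_i^s=\infty$ for every $s\in(0,1)$.*

Thus even infinitely many tasks do not preserve learning when the exponent exceeds one. The last row of the table is exactly benign at every admissible scale.

**Corollary 2** (Both Modes Improve with Model Size). *Let $p_i\propto1/(i\log^2(di))$. For $k\ge1$ and $\nu>k+1$, the degree-$k$ least-squares estimator satisfies*
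$$\mathcal E_{\rm ID}\xrightarrow{P}\frac{1-r^2}{k+1-r^2},\qquad \mathcal E_{\rm OOD}\xrightarrow{P}1-r^2+\left(\frac{r(1-r^2)}{k+1-r^2}\right)^2.$$

The data distribution here does not depend on $k$. Both risks decrease strictly to their optimal values as the model grows.

## 5 Conclusion

Plain interpolation can give optimal retrieval and optimal learning in one model, and the tail of the task frequencies decides whether it does. The analysis uses an isotropic prior, a fixed context summary and fixed features. Anisotropic priors, trained attention and the neighborhood of the interpolation threshold remain open.

# A Related Work

**Retrieval and learning.** Raventós et al. (2023) found a task-diversity threshold, and Lu et al. (2025) computed its analogue for linear attention. The question and the two risks studied here come from ICBO (2026). We do not address the Gaussian equivalence left open there. Turnbull and Simon (2026) use an approximate eigenanalysis to predict that kernel machines first generalize and then memorize. These works use uniform pools, which Corollary 1 shows cannot be benign in our model.

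**Long tails.** The idea that common items train memory while rare items train ICL is due to S. Chan et al. (2022). B. Chan et al. (2025) formalize it with a tabular learner and an explicit gate between two predictors. Our model has no gate, and the critical exponent is derived.

**Kernel interpolation.** The split into a low-degree part and a self-regularizing high-degree part follows Ghorbani et al. (2021). Misiakiewicz (2022) treats the peaks at integer exponents.

The closest rigorous analysis is that of Latourelle-Vigeant et al. (2026), for kernel denoising of order $d$ equally weighted points. They obtain a linear map plus local bumps, and show that fitting the bumps drives the linear map to the pure-noise score. That is the counterpart of our case $\theta\to0$; see also Farghly et al. (2026). We treat unequal clusters at all non-integer polynomial scales and determine when the collapse is avoided. The formula for $a(\theta)$ parallels the weighting of between-group and within-group estimators in random-effects regression (Maddala, 1971).

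# B Overview of Theory

Appendix C compares the Gram matrix with its diagonal blocks. Appendix D solves the problem for one task, and Appendix E reduces the full problem to that case. Appendices F and G prove the main results. Appendix H contains helper lemmas.

Constants do not depend on $d$ or on the number of prompts of a task. "Negligible" means $O(d^{-C})$ for every $C$, and "w.h.p." means with probability $1-o(1)$. In Appendices B–F, put $\ell=\lfloor\nu\rfloor-1\ge1$ and shrink $\delta$ so that $N\le d^{\ell+2-\delta}$.

**Function spaces.** For $f=\langle F(z),x\rangle$, define
$$\|f\|_w^2=\mathbb E_{z|w}\|F(z)\|^2,\qquad\|f\|_{\rm ID}^2=\sum_ip_i\|f\|_{w_i}^2,\qquad\|f\|_{\rm OOD}^2=\mathbb E_w\|f\|_w^2.$$
In the last norm, $z$ is uniform on the sphere.

Let $Q_k$ be the Gegenbauer polynomials of $\mathbb S^{d-1}$, with $Q_k(1)=1$. Each $t^m$ is a convex combination of $Q_0,\dots,Q_m$, and $Q_k(t)\to t^k$ coefficientwise. Thus $h=\sum_kb_kQ_k$ with $b_k\ge0$, $\sum_k b_k=1$ and $b_k\to h_k$. Set $g=\sum_{k>\ell}b_kQ_k$. Then $g-h_>$ is a polynomial of degree at most $\ell$ whose coefficients tend to zero.

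The RKHS is $\mathcal H=\bigoplus_k\mathcal H_k$, omitting degrees with $b_k=0$. In $\mathcal H_k$, the coordinates of $F$ are spherical harmonics of degree $k$. Its dimension $D_k\asymp d^{k+1}$ increases strictly with $k$. For an OOD-orthonormal basis $(\psi_{kj})_j$,
$$\sum_j\psi_{kj}(z,x)\psi_{kj}(z',x')=D_kQ_k(\langle z,z'\rangle)\frac{\langle x,x'\rangle}d,\qquad\|f\|_{\mathcal H}^2=\sum_k\frac{D_k}{b_k}\|f_k\|_{\rm OOD}^2.\tag{5}$$
Split $\mathcal H=\mathcal H_\le\oplus\mathcal H_>$ at degree $\ell$. Then
$$\|f_>\|_{\rm OOD}^2\le\|f\|_{\mathcal H}^2/D_{\ell+1},\qquad\|F(z)\|^2\le\|f\|_{\mathcal H}^2/d.\tag{6}$$

We use two consequences of symmetry.

- **(S1)** Under separate orthogonal transformations of $z$ and $x$, the $\mathcal H_k$ are irreducible and pairwise inequivalent. An invariant self-adjoint operator therefore acts as a scalar on each.
- **(S2)** The functions invariant under a common orthogonal transformation of $z$ and $x$ are the multiples of $u(z,x)=\langle z,x\rangle$.

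**Counts.** Let $n_i$ be the number of prompts from task $i$. Write
$$[n]_m=\frac{nm}{n+m}\asymp\min(n,m),\qquad N_m=\sum_i[n_i]_m.$$
Lemma 8 gives $N_m/(N\Lambda(m/N))\to1$ in probability.

Unless stated otherwise, we condition on the counts. By passing to almost surely convergent subsequences, we may treat the limits in Lemma 8 as deterministic. The *blocks*, each consisting of one task and its prompts, are then independent. The law of a block is invariant under separate orthogonal transformations of $(w,(z_s))$ and of the queries $(x_s)$.

**Gram matrices.** Within a block, write $\omega=w/\|w\|$ and $z_s=t_s\omega+\zeta_s$ with $\zeta_s\perp\omega$. Given $w$ and the $t_s$, the directions $\xi_s=\zeta_s/\|\zeta_s\|$ are independent and uniform in $\omega^\perp$. Define
$$K[\varphi]_{ss'}=\varphi(\langle z_s,z_{s'}\rangle)\langle x_s,x_{s'}\rangle/d,$$
with diagonal blocks $K_i[\varphi]$. Set $K=K[h]$, $G=K[g]$, $G_i=K_i[g]$ and $\bar G=\bigoplus_iG_i$. Within a block, also set
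$$X=K_i[1],\qquad R_{ss'}=\langle\zeta_s,\zeta_{s'}\rangle X_{ss'}.$$

Let $\Omega_i$ be the event that $|\|w\|^2-1|$, all $|X_{ss}-1|$, all $|t_s-r_d|$ and all $|\langle\zeta_s,\zeta_{s'}\rangle|$ with $s\ne s'$ are at most $d^{-1/3}$. Let $\Omega$ require $\Omega_i$ for every nonempty block, and $|\langle z_s,z_{s'}\rangle|\le d^{-1/3}$ across blocks. A union bound shows that $\Pr(\Omega^c)$ is negligible. Finally, put
$$W_i=G_i^{-1}\mathbf 1_{\Omega_i},\qquad W=\bigoplus_iW_i.$$

# C Comparison of Gram Matrices

**Lemma 1.** *For large $d$, on $\Omega_i$ we have $G_i\succeq cI$ and $K_i[t^k],K_i[Q_k]\preceq CG_i$ for $k\le\ell$. On $\Omega$ we have $K\succeq G\succeq c\bar G$.*

*Proof.* All $o(1)$ terms below are in operator norm. Let $m=4\ell+6$ and $\varphi(t)=\sum_{k\ge m}h_kt^k$. The Gegenbauer coefficients of $\varphi$ up to degree $\ell$ are $O(d^{\ell-m/2})=o(1/N)$, since $|\varphi(t)|\le|t|^m$. All Gegenbauer coefficients of $h-\varphi$ are nonnegative. On $\Omega$, the off-block entries of $K[\varphi]$ are $O(d^{-m/3})=o(1/N)$. Hence, on $\Omega_i$ and $\Omega$ respectively,
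$$G_i\succeq K_i[\varphi]-o(1),\qquad G\succeq\bigoplus_iK_i[\varphi]-o(1).\tag{7}$$

Fix $k\ge m$ with $h_k>0$. Since $\langle z_s,z_{s'}\rangle=t_st_{s'}+\langle\zeta_s,\zeta_{s'}\rangle$, the Schur product theorem gives
$$K_i[t^k]\succeq\big(\langle\zeta_s,\zeta_{s'}\rangle^kX_{ss'}\big)_{ss'}=(1-r^2)^kI+o(1).$$
Thus $K_i[\varphi]\succeq cI$, and the errors in (7) can be absorbed.

Now fix $k<m$. Choose distinct $e_1,\dots,e_m$ with $k+e_j\ge m$ and $h_{k+e_j}>0$. The Vandermonde system
$$\sum_jc_jr_d^{e_j}e_j^q=\mathbf 1_{q=0},\qquad 0\le q<m,$$
has a bounded solution. It gives $\sum_jc_jt^{e_j}=1+O(|t-r_d|^m)$ near $r_d$. With $\mathsf T=\operatorname{diag}(t_s)$, the matrix $V=\sum_jc_j\mathsf T^{e_j}$ is therefore $I+o(1/N)$. By Cauchy–Schwarz and the Schur product theorem,
$$K_i[t^k]-o(1)\preceq VK_i[t^k]V\preceq C\sum_j\mathsf T^{e_j}K_i[t^k]\mathsf T^{e_j}\preceq C\sum_jK_i[t^{k+e_j}]\preceq CK_i[\varphi].$$
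So $K_i[t^k]\preceq CK_i[\varphi]$. Summing over $k<m$ gives $G_i\preceq K_i[h]\preceq CK_i[\varphi]$.

Finally, $K_i[Q_k]\preceq2K_i[t^k]$, because the weight of $Q_k$ in $t^k$ tends to one. Together with (7), these bounds prove the lemma. $\square$

# D The Single-Task Problem

Consider one block of size $n\le N+1$. In this appendix we drop its index.

Suppose $V$ is a matrix unchanged by a common rotation of the queries, and $c_s,c_s'$ depend only on $(w,(z_s))$. Averaging over that rotation gives
$$\mathbb E\sum_{s,s'}V_{ss'}\langle c_s,x_s\rangle\langle c'_{s'},x_{s'}\rangle=\mathbb E\sum_{s,s'}V_{ss'}\langle c_s,c'_{s'}\rangle X_{ss'}.\tag{8}$$

For $0\le j\le\ell+1$, let $T_j$ be the Taylor polynomial of $g$ at $r_d^2$ of degree $j-1$, with $T_0=0$. Put $\gamma_j=g(1)-T_j(1)$. All Taylor coefficients of $h_>$ at $r^2$ are positive, so the $\gamma_j$ and $\gamma_0-\gamma_1$ have positive limits. Also $\gamma_0/\gamma_1\to\chi$.

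**Lemma 2.** *We have $G=\gamma_jI+K[T_j]+Z$, where*
$$\operatorname{rank}K[T_j]\lesssim d^j\mathbf 1_{j\ge1},\qquad\mathbb E\|Z\|_F^2\lesssim n/d+n^2/d^{j+1}.$$
*Consequently, $\mathbb E\|W-\gamma_j^{-1}I\|_F^2=o(n)$ if $j=0$ and $n\ll d$, or if $j=1$ and $d\ll n\ll d^2$.*

*Proof.* The rank bound follows by counting monomials. The diagonal entries of $Z$ are $\gamma_j(X_{ss}-1)$. Its other entries are at most $C|\langle z_s,z_{s'}\rangle-r_d^2|^j|X_{ss'}|$ in absolute value, so their second moments are $O(d^{-j-1})$. The last claim follows from Lemmas 1 and 7. $\square$

Define
$$J_k(n)=\mathbb E\operatorname{tr}(WK[Q_k]),\qquad A(n)=\mathbb E\operatorname{tr}(WX),\qquad B(n)=\frac{\mathbb E\operatorname{tr}(WR)}{1-r^2}.$$

**Lemma 3** (Interpolation Costs).

*(i) For $k\le\ell$, $J_k(n)\asymp[n]_{d^{k+1}}$. Also $A(n)\asymp[n]_d$ and $B(n)\asymp[n]_{d^2}$.*

*(ii) If $n\ll d$, then $A(n)\sim B(n)\sim n/\gamma_0$. If $d\ll n\ll d^2$, then $B(n)\sim n/\gamma_1$.*

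*(iii) If $\liminf n/d>0$, then $\limsup A(n)/B(n)<1$.*

*Proof.* (i) By Lemma 1, each of $K[Q_k]$, $X$ and $R\preceq K[t]$ is at most $CG$. Their ranks are at most $D_k$, $d$ and $d^2$ respectively, and at most $n$. This proves the upper bounds.

For the lower bounds, let $\tilde Q_k$ be the Gegenbauer polynomials of $\mathbb S^{d-2}$. Define the positive semidefinite matrix
$$(R_k)_{ss'}=\|\zeta_s\|^k\|\zeta_{s'}\|^k\tilde Q_k(\langle\xi_s,\xi_{s'}\rangle)X_{ss'},$$
so that $R_0=X$ and $R_1=R$. Gegenbauer's addition theorem writes $Q_k(\langle z,z'\rangle)=\sum_{j\le k}q_j(t)q_j(t')\tilde Q_j(\langle\xi,\xi'\rangle)$ with real functions $q_j$. Comparing leading coefficients gives $q_k(t)q_k(t')=(1+o(1))\|\zeta\|^k\|\zeta'\|^k$. Hence $K[Q_k]\succeq R_k/2$.

The power series $s\mapsto h(tt'+\|\zeta\|\|\zeta'\|s)$ has coefficients of absolute sum at most one. For $s=\langle\xi,\xi'\rangle$, every monomial satisfies $0\le\mathbb E[s^m\tilde Q_k(s)]\le\mathbb E\tilde Q_k(s)^2\lesssim d^{-k}$. Since $\mathbb EX_{ss'}^2=1/d$ off the diagonal,
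$$\mathbb E\operatorname{tr}(K[h]R_k)\lesssim n+n^2/d^{k+1}.$$
On the good event, $W\succeq2\eta I-\eta^2G\succeq2\eta I-\eta^2K[h]$ for every $\eta>0$, and $\operatorname{tr}R_k\gtrsim n$. Taking $\eta=c/(1+n/d^{k+1})$ gives $\mathbb E\operatorname{tr}(WR_k)\gtrsim[n]_{d^{k+1}}$.

(ii) Use Lemma 2 and Cauchy–Schwarz. We have $\mathbb E\|X\|_F^2\lesssim n$ for $n\lesssim d$, and $\mathbb E\|R-(1-r^2)I\|_F^2=o(n)$ for $n\ll d^2$.

(iii) If $n/d\to\infty$, use (i). It remains to treat $n\asymp d$. Put
$$G_\circ=\gamma_1I+K[T_1]=\gamma_0I-(\gamma_0-\gamma_1)(I-X).$$
Lemma 2 gives $\mathbb E\|W-G_\circ^{-1}\|_F^2=O(1)$. Since $\mathbb E\operatorname{tr}(I-X)=0$,
$$B(n)-A(n)=\mathbb E\operatorname{tr}\big[G_\circ^{-1}(I-X)\big]+o(n)=\frac{\gamma_0-\gamma_1}{\gamma_0}\mathbb E\operatorname{tr}\big[G_\circ^{-1}(I-X)^2\big]+o(n).$$
Now $\mathbb E\|I-X\|_F^2=n(n+1)/d$, and $\|X\|\le C$ outside an event of negligible probability. Thus $B(n)-A(n)\gtrsim n$. $\square$

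We next bound the risk within a task. Consider the functions
$$y=\langle w,x\rangle,\qquad\bar u=\langle\omega,z\rangle\langle\omega,x\rangle,\qquad v=u-\bar u=\langle\zeta,x\rangle.$$
We use the same letters for their vectors of values on the block. Cauchy–Schwarz gives $yy^\top\preceq d\|w\|^2X$ and $\bar u\bar u^\top\preceq dK[t]$. Lemma 1 and (8) then give
$$y^\top Wy+\bar u^\top W\bar u\lesssim d,\qquad\mathbb E\,v^\top Wv=(1-r^2)B(n).\tag{9}$$
The expectations of all three quadratic forms are also $O(n)$, since $\|W\|\le C$.

Let $\mathcal I[\psi]\in\mathcal H_>$ have kernel coefficients $W\psi$. On the good event, it is the minimum-norm interpolant of $\psi$ in $\mathcal H_>$. For bounded deterministic $a$, define
$$\mathcal R=\|au+\mathcal I[y-au]-y\|_w^2,\qquad\phi(n)=\frac{(1-ar)^2}{1+n/d}+\frac{a^2(1-r^2)}{1+n/d^2}.$$

**Lemma 4** (Single-Task Risk). *For $0\le n\le N$, $\mathbb E\mathcal R\lesssim1/(1+n/d^2)$. Moreover, $\mathbb E|\mathcal R-\phi(n)|\to0$ if $n\ll d$, if $d\ll n\ll d^2$, or if $n\gg d^2$.*

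*Proof.* Add the test prompt to the block, and mark the enlarged matrices with a prime. On the enlarged good event, the leave-one-out residual at $s$ is $(W'\psi)_s/W'_{ss}$, and $W'_{ss}\ge1/G'_{ss}\ge1/2$. The complementary event contributes negligibly, because $\|W\|\le C$ makes all moments polynomially bounded. By exchangeability, up to negligible terms,
$$\mathbb E\|\mathcal I[\psi]-\psi\|_w^2\lesssim\frac{\mathbb E\,\psi^\top W'\psi}{n+1}.\tag{10}$$
Taking $\psi=y-au$ and using (9) proves the general bound and the case $n\gg d^2$.

If $n\ll d$, then (6) gives $\mathbb E\|\mathcal I[y-au]\|_w^2\lesssim n/d\to0$. Also $\|au-y\|_w^2=(1-ar)^2+a^2(1-r^2)+o(1)$ in $L^1$.

If $d\ll n\ll d^2$, set $\psi=y-a\bar u$. The error function is
$$(\mathcal I[\psi]-\psi)+av-a\mathcal I[v].$$
The first term vanishes by (9) and (10), and $\|v\|_w^2\to1-r^2$ in $L^1$. Let $V$ be the off-diagonal part of $W'$. The leave-one-out prediction of $v$ at $s$ is $-(Vv)_s/W'_{ss}$. By (8) and Lemma 2, up to negligible terms,
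$$\mathbb E\|\mathcal I[v]\|_w^2\lesssim n^{-1}\mathbb E\operatorname{tr}(V^2R')\lesssim n^{-1}\mathbb E\big[\|V\|_F\|R'\|_F\big]\to0.\qquad\square$$

# E Decoupling the Tasks

Put $A=\sum_iA(n_i)$, $B=\sum_iB(n_i)$ and $J_k=\sum_iJ_k(n_i)$. The parameter in Theorem 1 is
$$\theta=A/B.$$
The quantity $N_m$ increases with $m$, while $N_m/m$ decreases. Assumption 2 and Lemma 3 therefore give
$$A\asymp N_d,\qquad B\asymp N_{d^2}\gtrsim d^{2+\delta},\qquad J_k\gtrsim\max(N_d,\ d^\delta D_k)\quad(k\le\ell).\tag{11}$$

Let $S:\mathcal H\to\mathbb R^N$ evaluate a function on the training prompts, and let $S_i$ evaluate it on block $i$. Subscripts $\le$ and $>$ denote restrictions to $\mathcal H_\le$ and $\mathcal H_>$. Define $\|f\|_J^2=\sum_{k\le\ell}J_k\|f_k\|_{\rm OOD}^2$.

**Lemma 5** (Stability). *W.h.p., for all $f\in\mathcal H$,*
$$\|f\|_J^2\lesssim(Sf)^\top W(Sf)+\log d\,\|f\|_{\mathcal H}^2,\tag{12}$$
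$$N\|f\|_{\rm ID}^2\lesssim\|Sf\|^2+\log d\,\|f\|_{\mathcal H}^2.\tag{13}$$
*For (13), the probability includes the randomness of the counts.*

*Proof.* On $\mathcal H_\le$, the independent forms $(S_if)^\top W_i(S_if)$ have expected sum $\|f\|_J^2$, by (S1) and (5). By (5) and Lemma 1, on $\Omega_i$,
$$(S_if_k)(S_if_k)^\top\preceq D_k\|f_k\|_{\rm OOD}^2K_i[Q_k]\preceq CD_k\|f_k\|_{\rm OOD}^2G_i.$$
By (11), each form is thus at most $Cd^{-\delta}\|f\|_J^2$. Lemma 6 shows that their sum is at least $\|f\|_J^2/4$.

On $\mathcal H_>$, the same forms are given by the independent orthogonal projections $\Pi_i=S_{i,>}^*W_iS_{i,>}$. Each has rank at most $n_i$, so (S1) gives
$$\mathbb E\Pi_i\preceq(n_i/D_{\ell+1})I.\tag{14}$$
Lemma 6 gives $\|\sum_i\Pi_i\|\lesssim\log d$. Writing $Sf_\le=Sf-Sf_>$ proves (12).

For (13), condition on the task vectors instead of the counts. The forms $f(z_s,x_s)^2\mathbf 1\{\|x_s\|^2\le2d\}$ are independent. They are bounded by $2\|f\|_{\mathcal H}^2$ and have mean at least $\|f\|_{\rm ID}^2/2$. Apply Lemma 6. $\square$

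Write $\hat f=f^\circ+f^\epsilon$, where $f^\circ$ interpolates the noiseless query labels and $f^\epsilon$ interpolates their noise. Let $y_i$ and $u_i$ be the value vectors on block $i$, and define
$$\mathcal C(a)=\sum_i\mathbb E\,(y_i-au_i)^\top W_i(y_i-au_i).$$
For the rest of Appendices E and F, let $a$ minimize $\mathcal C(a)+a^2\|u\|_{\mathcal H}^2$. Let $\mathcal R_i$ be the risk in Lemma 4 for block $i$.

**Proposition 1** (Decoupling). *We have $a=a(\theta)+o(1)$, and*
$$\|f^\circ-au\|_{\rm OOD}=o_P(1),\qquad\mathcal E_{\rm ID}(f^\circ)=\sum_ip_i\mathcal R_i+o_P(1).$$

*Proof.* **Step 1: the shared coefficient.** In a block, let $\bar y_s=\langle\omega,x_s\rangle$. Then
$$y=\|w\|\bar y,\qquad u=r_d\bar y+v+\rho,\qquad\rho=\bar u-r_d\bar y.$$
By (8), $\mathbb E\bar y^\top W_i\bar y=A(n_i)$ and $\mathbb E\bar y^\top W_iv=0$. By Assumption 1 and (9),
$$\mathbb E\rho^\top W_i\rho\lesssim\min(n_i/d,d)\lesssim B(n_i)/d.$$
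Since $A\lesssim B$, Cauchy–Schwarz gives
$$\sum_i\mathbb Eu_i^\top W_iy_i=rA+o(B),\qquad\sum_i\mathbb Eu_i^\top W_iu_i=r^2A+(1-r^2)B+o(B).$$
Also $\|u\|_{\mathcal H}^2=d^2/b_1=o(B)$. Hence $a=a(\theta)+o(1)$, which is bounded. Minimality gives $\mathcal C(a)\le\mathcal C(0)\lesssim N_d$.

**Step 2: a candidate interpolant.** Put
$$\alpha_i=W_i(y_i-au_i),\qquad g_i=S_{i,>}^*\alpha_i,\qquad f^\natural=au+\sum_ig_i.$$
This candidate violates the interpolation constraints and the stationarity condition by, respectively,
$$e=(G-\bar G)\alpha,\qquad q=S_\le^*\alpha-au\in\mathcal H_\le.$$

By (S2), $\mathbb ES_i^*\alpha_i$ is a multiple of $u$. Thus the $g_i$ are independent and centered, with $\sum_i\mathbb E\|g_i\|_{\mathcal H}^2=\mathcal C(a)$. The first-order condition for $a$ says that $\langle\mathbb Eq,u\rangle_{\mathcal H}=0$, so $\mathbb Eq=0$ as well.

We have $e_i=S_i\sum_{j\ne i}g_j$, and this sum is independent of block $i$. Equations (14) and (6) yield
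$$\mathbb E\,e^\top We+\mathbb E\|e\|^2\le\frac{2N}{D_{\ell+1}}\mathcal C(a)\lesssim d^{-\delta}N_d.$$

Let $\|q\|_*^2=\sum_{k\le\ell}\sum_j\langle q,\psi_{kj}\rangle_{\mathcal H}^2/J_k$, so that $|\langle q,f\rangle_{\mathcal H}|\le\|q\|_*\|f\|_J$. Independence, (5), Lemma 1 and (11) give
$$\mathbb E\|q\|_*^2\le\sum_{k\le\ell}\frac{D_k}{J_k}\sum_i\mathbb E\,\alpha_i^\top K_i[Q_k]\alpha_i\lesssim d^{-\delta}\mathcal C(a).$$
By Markov's inequality, w.h.p.
$$e^\top We+\|e\|^2+\|q\|_*^2\le\eta:=d^{-\delta/2}N_d.$$

**Step 3: the error.** Work on $\Omega$ and let $\Delta=f^\circ-f^\natural$. Then $S\Delta=-e$, and $\Delta-q=f^\circ-S^*\alpha$ lies in the range of $S^*$. So $\Delta$ is the point closest to $q$ in the set $\{f:Sf=-e\}$.

This set contains $-S_>^*G^{-1}e$, which is orthogonal to $q$. Its squared norm is $e^\top G^{-1}e\lesssim e^\top We$, by Lemma 1. Therefore
$$\|\Delta\|_{\mathcal H}^2\le C\eta+2\langle q,\Delta\rangle_{\mathcal H}\lesssim\eta+\sqrt\eta\,\|\Delta\|_J.$$
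Combining this with (12) gives
$$\|\Delta\|_J^2+\|\Delta\|_{\mathcal H}^2\lesssim\eta\log^2d=o(N_d).$$
Since $N_d\le N\le D_{\ell+1}$, equations (11) and (6) give $\|\Delta\|_{\rm OOD}\to0$. Equation (13) gives $\|\Delta\|_{\rm ID}\to0$.

Finally, both $\mathbb E\|\sum_jg_j\|_{\rm OOD}^2$ and $\mathbb E\|\sum_{j\ne i}g_j\|_{w_i}^2$ are at most $\mathcal C(a)/D_{\ell+1}\to0$. Since $g_i=\mathcal I[y-au]$ for block $i$, both claims follow from the triangle inequality. $\square$

**Proposition 2** (Label Noise). *We have $\|f^\epsilon\|_{\rm OOD}=o_P(1)$. If the frequencies are non-resonant at every $j\ge1$, then also $\|f^\epsilon\|_{\rm ID}=o_P(1)$.*

*Proof.* Lemma 1 and (12) show that, for every noise vector $\epsilon$,
$$\|f^\epsilon\|_{\mathcal H}^2\lesssim\|\epsilon\|^2,\qquad\|f^\epsilon\|_J^2\lesssim\log d\,\|\epsilon\|^2.$$
The linear map $\epsilon\mapsto f^\epsilon_k$ has rank at most $D_k$. Hence
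$$\mathbb E_\epsilon\|f^\epsilon\|_{\rm OOD}^2\lesssim\sum_{k\le\ell}\frac{D_k\log d}{J_k}+\frac N{D_{\ell+1}}\to0.$$

For the ID claim, do not condition on the counts. Add an ID test prompt to obtain $N+1$ exchangeable prompts, with Gram matrix $K'$ and good event $\Omega'$. The leave-one-out formula gives, up to negligible terms,
$$\mathbb E\big[\mathbf 1_\Omega\|f^\epsilon\|_{\rm ID}^2\big]\lesssim N^{-1}\mathbb E\big[\mathbf 1_{\Omega'}\|\operatorname{offdiag}(K'^{-1})\|_F^2\big].\tag{15}$$

Define
$$\kappa(n)=\min_{0\le j\le\ell+1}\big(\mathbf 1_{j\ge1}d^j/n+n/d^{j+1}\big)\le2,$$
and apply Lemma 2 to each block with a minimizing $j$. The matrix $K'[h-g]$ has rank $O(d^{\ell+1})=o(N)$. The off-block part of $K'[g]$ has expected squared Frobenius norm $O(N^2/D_{\ell+1})=o(N)$.

Lemma 7 therefore bounds (15) by $o(1)+C\,\mathbb E\kappa(n_I+1)$, where $I\sim p$ is the test task. This tends to zero by non-resonance and Lemma 8(ii). $\square$

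# F Asymptotic Risk of the Interpolator

*Proof of Theorem 1.* **Part 1.** Equation (2) follows from (1) and Propositions 1 and 2. Equation (11) gives $\theta\asymp N_d/N_{d^2}\sim\lambda_1/\lambda_2$.

The quantities $1-\theta$ and $1-N_d/N_{d^2}$ are weighted averages of, respectively,
$$1-\frac{A(n_i)}{B(n_i)}\qquad\text{and}\qquad1-\frac{[n_i]_d}{[n_i]_{d^2}}.$$
Their weights $B(n_i)\asymp[n_i]_{d^2}$ are comparable. By Lemma 3, both expressions are bounded, tend to zero when $n_i/d\to0$, and have positive lower limit when $\liminf n_i/d>0$. Hence each average tends to zero exactly when, for every $\varepsilon>0$, the tasks with $n_i\ge\varepsilon d$ contribute $o(N_{d^2})$ to $N_{d^2}$. This proves the equivalence.

**Part 2.** Propositions 1 and 2, Lemma 4 and Lemma 8(ii) give
$$\mathcal E_{\rm ID}(\hat f)=\sum_ip_i\phi(Np_i)+o_P(1),$$
which is (3).

**Part 3.** Flatness gives $N_{2m}\sim N_m$ for $m=d$ and $m=d^2$. By Lemma 8(iii), there is a sequence $\varepsilon\to0$ such that tasks with $n_i\ge\varepsilon m$ contribute $o(N_m)$ to $N_m$, for both values of $m$. If $\varepsilon$ decreases slowly enough, the tasks with $\varepsilon d\le n_i\le d/\varepsilon$ have $o(N_d)$ prompts in total. Applying Lemma 3(ii) to the remaining tasks gives
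$$A\sim\frac{N_d}{\gamma_0},\qquad B\sim\frac{N_d}{\gamma_0}+\frac{N_{d^2}-N_d}{\gamma_1}.$$
Taking the ratio proves the formula. $\square$

*Proof of Theorem 2.* Suppose (4) holds. Then $\theta\to1$, so the OOD risk is optimal. Proposition 1 and Lemmas 4 and 8(ii) give $\mathcal E_{\rm ID}(f^\circ)=O_P(\lambda_2)+o_P(1)$. The condition $\lambda_2\to0$ also implies non-resonance at $j=1,2$. Thus the noise term vanishes, either by Proposition 2 or because $\sigma=0$.

Conversely, suppose $\hat f$ is benign. By (2), $\theta\to1$, so $\lambda_1/\lambda_2\to1$. Assume that $\lambda_2\ge c>0$ along a subsequence. With $n=Np_I$ and $I\sim p$,
$$\lambda_2-\lambda_1=\mathbb E\left[\frac1{1+n/d^2}\cdot\frac{(1-1/d)\,n}{n+d}\right]\to0.$$
So for some $\varepsilon\to0$, the tasks with $Np_i\le\varepsilon d$ have mass at least $c-o(1)$. Lemmas 4 and 8(ii) and Proposition 1 give $\mathcal E_{\rm ID}(f^\circ)\ge c(1-r^2)-o_P(1)$.

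On the other hand, convexity gives
$$2\mathcal E_{\rm ID}(f^\circ)\le\mathcal E_{\rm ID}(f^\circ+f^\epsilon)+\mathcal E_{\rm ID}(f^\circ-f^\epsilon).$$
The two terms on the right have the same law and tend to zero in probability. This is a contradiction. $\square$

*Proof of Corollary 1.* Let $H(t)=\sum_{p_i\le t}p_i$. Then $\Lambda(t)=\int_0^\infty H(ts)(1+s)^{-2}ds$.

In the first row, $H$ is regularly varying at zero with index $1-1/\alpha\in(0,1)$. So $\Lambda\asymp H$ and $\lambda_1/\lambda_2\to0$.

In the second row, $\Lambda(t)\sim H(t)\sim c\log^{1-\beta}(1/t)$. Flatness holds, and
$$\lambda_1/\lambda_2\to\big((\nu-2)/(\nu-1)\big)^{\beta-1}.$$
In the fourth row, $\Lambda(t)\sim H(t)\sim c/\log\log(1/t)$, so $\lambda_1/\lambda_2\to1$.

These three laws do not depend on $d$. Hence $\lambda_2\to0$. They are non-resonant, since $Np_i\asymp d^\nu$ for each fixed $i$.

In the third row, put $\mu=\nu+\sqrt\nu$. The variable $\log_d(1/p_I)$ converges to the uniform law on $[0,\mu]$. This gives non-resonance, flatness and $\Lambda(d^{-s})\to1-s/\mu$ for $0<s<\mu$.

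These estimates also verify Assumption 2 in every row. The table now follows from Theorem 1, since $1\le\chi\le(1-r^4)^{-1}$ and $(a(\theta)-r)^2\asymp(1-\theta)^2$ for $\theta\in[0,1]$.

For a uniform pool, $\lambda_j=1/(1+N/(Md^j))$. The claims follow from Theorems 1 and 2.

Finally, let a fixed law be benign and put $\varkappa=(\nu-1)/(\nu-2)$. Since $\Lambda(t)$ increases and $\Lambda(t)/t$ decreases, (4) implies $\Lambda(t^\varkappa)\ge\Lambda(t)/2$ for all small $t$. Iterating gives $\Lambda(t)\gtrsim\log^{-C}(1/t)$. But $\Lambda(t)\le t^{1-s}\sum_ip_i^s$, so this sum must diverge. $\square$

# G Asymptotic Risk of Least Squares

*Proof of Theorem 3.* Write $\|F\|^2=\mathbb E\|F(z)\|^2$ for uniform $z$. Put $s_1=d^{-k}$ and $s_2=d^{1-k}$, so that $\lambda_j=\Lambda(s_j)$. Choose $L=\log^{C_0}d$ with $\log^3d/\sqrt L=o(\lambda_1)$. By flatness and Lemma 8(iii), the sets $\{p_i\le s_j/L\}$ and $\{p_i\le Ls_j\}$ both have mass $(1+o(1))\lambda_j$.

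Define
$$\operatorname{Bias}_w(F)=\|\mathbb E[F(z)|w]-w\|^2,\qquad\operatorname{Var}_w(F)=\operatorname{tr}\operatorname{Cov}(F(z)|w),$$
$$\Psi(F)=\lambda_1\mathbb E_w\operatorname{Bias}_w(F)+\lambda_2\mathbb E_w\operatorname{Var}_w(F).$$
The quadratic part of $\Psi$ is at least $\lambda_1\|F\|^2$. Its unique minimizer is rotation-equivariant, so it equals $az$ by (S2). Minimizing over this scalar gives $a=a(\lambda_1/\lambda_2)+o(1)$. The minimum is
$$\Psi_*=\lambda_1(1-ar)^2+\lambda_2a^2(1-r^2)+o(\lambda_1),\qquad\Psi_*\le\Psi(0)=\lambda_1.$$

**Step 1: lower bound.** Each coordinate of a degree-$k$ map satisfies $\sup|F_j|\lesssim d^{k/2}\|F_j\|$. By Bernstein's inequality on great circles, its Lipschitz constant obeys the same bound.

Call $w$ good if $\|w\|\le2$ and $\mathbb E[(t-r_d)^2|w]\le\log^2d/d$. By Assumption 1 and Jensen's inequality, bad tasks have negligible probability. The point $z$ lies within $C|t-r_d|$ of $r_d\omega+\sqrt{1-r_d^2}\,\xi$. The Poincaré inequality in $\xi$ then shows that, for good $w$ and any scalar $b$,
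$$\operatorname{Var}_w(F)\lesssim d^{k-1}\log^2d\,\|F\|^2,\qquad\|\mathbb E[F|w]-bw\|^2\lesssim d^k(\|F\|^2+b^2).$$

In $\mathcal E_{\rm ID}=\sum_ip_i(\operatorname{Bias}_{w_i}+\operatorname{Var}_{w_i})$, keep only good tasks. Among them, keep the bias terms with $p_i\le s_1/L$ and the variance terms with $p_i\le s_2/L$. As a quadratic form in $(F,b)$, each task now contributes at most $C\log^2d/L$ in operator norm. Lemma 6 with $\varepsilon=L^{-1/2}$, evaluated at $b=1$, gives w.h.p. for all $F$
$$\mathcal E_{\rm ID}(F)\ge(1-o(1))\Psi(F)-o(\lambda_1)(1+\|F\|^2)\ge\Psi_*+\tfrac12\lambda_1\|F-az\|^2-o(\lambda_1).\tag{16}$$
Evaluating at $b=0$ gives
$$\|f\|_{\rm ID}^2\ge\tfrac12\lambda_1\|f\|_{\rm OOD}^2.\tag{17}$$

**Step 2: upper bound.** Let $\pi_m(t)=Q_m(t)/Q_m(r_d)$ and $F^\natural=az+\sum_iF^{(i)}$, where
$$F^{(i)}(z)=\begin{cases}\pi_{k-1}(\langle\omega_i,z\rangle)(w_i-az),&p_i>Ls_2,\\ \pi_k(\langle\omega_i,z\rangle)(w_i-ar_d\omega_i),&Ls_1<p_i\le Ls_2,\\ 0,&\text{otherwise.}\end{cases}$$
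This map has degree at most $k$. The first case is empty when $k=1$.

At most $d^m/L$ tasks use $\pi_m$. For fixed $z$, each has $\mathbb E\|F^{(i)}(z)\|^2\lesssim d^{-m}$. By orthogonality, the mean of $F^{(i)}(z)$ is zero if $m\ge2$, and has norm $O(1/d)$ if $m=1$. By independence, the terms $j\ne i$ therefore have total mean square $O(1/L)$ on a prompt from task $i$.

On that prompt, $\pi_m(t)=1+O(d^{-1/2})$ in every moment. Up to this error, $az+F^{(i)}(z)-w_i$ equals $0$, $a\zeta$ and $az-w_i$ in the three cases. Summing over their masses, and using $\lambda_2a^2\lesssim\lambda_1$, gives
$$\mathbb E\,\mathcal E_{\rm ID}(F^\natural)\le\Psi_*+o(\lambda_1).$$

Let $F^*$ minimize $\mathcal E_{\rm ID}$ over degree-$k$ maps. The variable $\mathcal E_{\rm ID}(F^*)-\Psi_*$ has mean at most $o(\lambda_1)$. It is always at least $-\lambda_1$, and w.h.p. at least $-o(\lambda_1)$. Markov's inequality and (16) give
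$$\mathcal E_{\rm ID}(F^*)=\Psi_*+o_P(\lambda_1),\qquad\|F^*-az\|=o_P(1).$$

**Step 3: finitely many prompts.** Condition on the tasks, and let $(\varphi_j)$ be an ID-orthonormal basis of the model. By (17), $\sum_j\varphi_j(z,x)^2\lesssim d^k\|x\|^2/\lambda_1$. Apply Lemma 6 to the prompts with $\|x\|^2\le2d$. Since $N\gg P\log d/\lambda_1$, the empirical second-moment matrix of this basis is at least $cI$.

The empirical correlation of the basis with the residual of $F^*$ has mean zero and mean squared norm $O(P/(\lambda_1N))$. Hence $\|\hat f-f^*\|_{\rm ID}^2=O_P(P/(\lambda_1N))$, which is polynomially small. By (17), $\|\hat f-f^*\|_{\rm OOD}\to0$ too. This proves (2) and (3). $\square$

*Proof of Corollary 2.* The variable $\log_d(1/p_I)$ converges to the law with density $(1+s)^{-2}$ on $(0,\infty)$. Thus $\Lambda(d^{-s+o(1)})\to1/(1+s)$ for $s\ge0$. Theorem 3 applies with $\lambda_1\to1/(k+1)$ and $\lambda_2\to1/k$, giving $a\to kr/(k+1-r^2)$. Substitute into (2) and (3). $\square$

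# H Helper Lemmas

The first lemma is a standard matrix Chernoff bound. We use the dimension-free argument of Hsu et al. (2012).

**Lemma 6.** *Let $Y$ be a countable sum of independent operators $0\preceq Y_i\preceq I$ on a separable Hilbert space. Suppose $\bar Y=\mathbb EY$ has trace at most $d^C$. For $\varepsilon\in(0,1]$, w.h.p.*
$$\pm(Y-\bar Y)\preceq\varepsilon\bar Y+(C'\log d/\varepsilon)I.$$

*Proof.* First take finitely many summands in finite dimension. We have
$$\log\mathbb Ee^{\pm\varepsilon Y_i}\preceq(e^{\pm\varepsilon}-1)\mathbb EY_i\preceq(\pm\varepsilon+\varepsilon^2)\mathbb EY_i.$$
Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+V}\le\operatorname{tr}e^{H+\log\mathbb Ee^V}$ for fixed self-adjoint $H$ and random self-adjoint $V$ (Tropp, 2012). Iterating it shows that $Z=\pm\varepsilon(Y-\bar Y)-\varepsilon^2\bar Y$ satisfies $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}I$. Hence $\mathbb E\operatorname{tr}(e^Z-I-Z)\le\operatorname{tr}\bar Y$, and
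$$\Pr(\lambda_{\max}(Z)>s)\le\operatorname{tr}\bar Y/(e^s-1-s).$$
Take $s=C'\log d$. The general case follows by increasing finite-dimensional compressions and partial sums. $\square$

**Lemma 7.** *If $H=D+L+Z$ and $\|H^{-1}\|,\|D^{-1}\|\le C$, then $\|H^{-1}-D^{-1}\|_F^2\lesssim\operatorname{rank}L+\|Z\|_F^2$.*

*Proof.* On the kernel of $LD^{-1}$, the difference equals $-H^{-1}ZD^{-1}$. On the orthogonal complement, which has dimension $\operatorname{rank}L$, its operator norm is bounded. $\square$

**Lemma 8** (Counts).

*(i) If $m\to\infty$, then $N_m/(N\Lambda(m/N))\to1$ in probability.*

*(ii) If $I\sim p$ is independent of the counts, then $(n_I+\sqrt d)/(Np_I+\sqrt d)\to1$ in probability.*

*(iii) Suppose nonnegative numbers $c_i$ satisfy $\sum_i[c_i]_{2m}\sim\sum_i[c_i]_m$. For each $\varepsilon>0$, the terms with $c_i\ge\varepsilon m$ form a vanishing fraction of $\sum_i[c_i]_m$. Moreover, $\sum_{c_i\le m}c_i\sim\sum_i[c_i]_m$.*

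*Proof.* (i) Jensen's inequality gives $\mathbb E[n_i]_m\le[Np_i]_m$. It also gives
$$\mathbb E[n_i]_m=Np_i\,\mathbb E\frac m{m+1+\operatorname{Bin}(N-1,p_i)}\ge\frac{[Np_i]_m}{1+1/m}.$$
So $\mathbb EN_m\sim N\Lambda(m/N)\ge[N]_m\to\infty$. Deleting one prompt lowers $N_m$ by at most one. By concavity, these decreases sum to at most $N_m$. The Efron–Stein inequality gives $\operatorname{Var}N_m\le\mathbb EN_m$.

(ii) Given $I$, the ratio has mean one and variance at most $1/(4\sqrt d)$.

(iii) The first claim follows from $[c]_{2m}-[c]_m=[c]_m\,c/(c+2m)$. The second then follows from $c=(1+c/m)[c]_m$. $\square$

**Lemma 9.** *Assumption 1 holds for the normalized averaging estimator and, when $\sigma>0$, for the normalized Bayes ridge estimator.*

*Proof.* Let $\Xi$ and $\epsilon$ be the demonstration input matrix and noise vector, each divided by $\sqrt d$. Up to positive scalars, the two estimators are
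$$\hat w=\Xi^\top(\Xi w+\epsilon),\qquad\hat w=(\Xi^\top\Xi+\sigma^2I)^{-1}\Xi^\top(\Xi w+\epsilon).$$
Both are equivariant. Both are Lipschitz on the set where $\|\Xi\|_{\rm op},\|w\|,\|\epsilon\|\le C$, which has probability at least $1-e^{-cd}$. Gaussian concentration therefore applies at scale $d^{-1/2}$ to $\langle\hat w,w\rangle$, $\|\hat w\|^2$ and $\|w\|^2$.

For averaging, their limits are $\tau$, $\tau(\tau+1+\sigma^2)$ and $1$. Thus $r^2=\tau/(\tau+1+\sigma^2)$.

The ridge estimator is the posterior mean, so
$$\mathbb E\langle\hat w,w\rangle=\mathbb E\|\hat w\|^2=1-\frac{\sigma^2}d\mathbb E\operatorname{tr}(\Xi^\top\Xi+\sigma^2I)^{-1}.$$
By the Marchenko–Pastur law, this converges to some $r^2\in(0,1)$. In particular, $1-r^2$ is the limiting Bayes error given the entire prompt. $\square$
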